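# THE CONVERGENCE FACTORS OF RESTARTED KRYLOV SUBSPACE ITERATIONS IN THE FINAL EIGENVALUE INTERVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restarted Krylov subspace iterations approximate the smallest eigenvalue $\lambda_1$ of a pair of symmetric and positive definite matrices. Their progress is commonly measured by the quotient $(\rho-\lambda_1)/(\lambda_2-\rho)$, where $\rho$ is the current Ritz value. Zhou and Neymeyr [Electron. Trans. Numer. Anal., 46 (2017), pp. 424–446] determined the worst factor by which one step can reduce this quotient. We ask which sequences of factors can occur along one run with a fixed subspace dimension $k$. Once $\rho<\lambda_2$, either the next iterate is exact or the factors increase strictly at every further step. Conversely, any $N$ strictly increasing numbers in $(0,1)$ are the first $N$ factors for a suitable matrix pair and initial vector, provided that $k\ge 2+N(N-1)/2$. Both statements extend to a weighted sum of Ritz value errors for the restarted block Lanczos method, once its $s$ retained Ritz values are below $\lambda_{s+1}$. Under this condition the monotonicity also covers the thick-restart Lanczos method and yields lower error bounds.

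**Key words.** Krylov subspace, Rayleigh quotient, Ritz value, thick restart, logarithmic convexity, prescribed convergence.

**AMS subject classifications.** 65F15, 15A42

## 1. Introduction.

Let $A,M\in\mathbb{R}^{n\times n}$ be symmetric and positive definite, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $(A,M)$. The smallest one is the minimum of the Rayleigh quotient

$$\rho(x)=(x,Ax)/(x,Mx).$$

It can be computed with bounded storage by minimizing $\rho$ repeatedly over Krylov subspaces with a fixed number $k\ge2$ of generators,

$$x^{(\ell+1)}\leftarrow \mathrm{RR}_{\min}\big(\operatorname{span}\{x^{(\ell)},A^{-1}Mx^{(\ell)},\dots,(A^{-1}M)^{k-1}x^{(\ell)}\}\big).\tag{1.1}$$

Here $\mathrm{RR}_{\min}$ selects a Ritz vector for the smallest Ritz value. We assume exact arithmetic and exact solves with $A$ throughout.

In the final interval $(\lambda_1,\lambda_2)$, the convergence theory of (1.1) is formulated in terms of

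$$\Delta_{1,2}(\rho)=\frac{\rho-\lambda_1}{\lambda_2-\rho},\qquad q_\ell=\frac{\Delta_{1,2}(\rho(x^{(\ell+1)}))}{\Delta_{1,2}(\rho(x^{(\ell)}))}.\tag{1.2}$$

Knyazev [9] bounded the *convergence factor* $q_\ell$ by means of a Chebyshev polynomial, and Neymeyr and Zhou [11] extended this bound to the other eigenvalue intervals. Zhou and Neymeyr [18] obtained the sharp bound for $q_\ell$, which depends on $k+1$ eigenvalues.

### 1.1. The convergence factors along a single run.

The bound in [18] is reached in the limit $\rho\to\lambda_1$. Accordingly, the numerical maxima of the factor over the level sets of $\rho$ are largest at the left end of the interval; see [18, Figure 4.4]. These maxima compare unrelated vectors. They raise the question of what happens to the iterates of *one* run: does every run slow down, and which sequences $q_0,q_1,\dots$ are possible? For the vector iteration our answer is as follows.

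**THEOREM 1.1.** *Consider* (1.1) *with a fixed $k\ge2$.*

*(i) If $\rho(x^{(0)})<\lambda_2$ and $\rho(x^{(1)})>\lambda_1$, then $\rho(x^{(\ell)})>\lambda_1$ for all $\ell$, and*

$$0<q_0<q_1<q_2<\dots<1.$$

*(ii) Let numbers $0<q_0<\dots<q_{N-1}<1$ be given, and let $k\ge2+N(N-1)/2$. Then there are a pair $(A,M)$ of order $k+N$ and a vector $x^{(0)}$ with $\rho(x^{(0)})\in(\lambda_1,\lambda_2)$ for which these numbers are the first $N$ convergence factors.*

Thus strict monotonicity is the only restriction on finitely many factors in $(0,1)$ that holds for all matrices and all $k$. Part (i) is valid on the whole interval $(\lambda_1,\lambda_2)$. The choice of the measure is essential, since the reduction factors of the plain Ritz value error need not increase; see Sections 3.2 and 4. Part (ii) prescribes the factors, but neither the spectrum nor the initial error.

We prove both parts for block iterations. As in [11, 18], the substitutions $y=A^{1/2}x$ and $H=A^{-1/2}MA^{-1/2}$ lead to a standard eigenvalue problem in which the largest eigenvalues are wanted. So let $H\in\mathbb{R}^{n\times n}$ be symmetric with the eigenvalues $\mu_1\ge\dots\ge\mu_n$, and fix $k\ge2$ and a block size $s<n$. Starting with an $s$-dimensional subspace $\mathcal{Y}^{(0)}$, we consider

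$$\mathcal{Y}^{(\ell+1)}\leftarrow\mathrm{RR}_{\max,s}\big(\mathcal{K}^k(\mathcal{Y}^{(\ell)})\big),\qquad \mathcal{K}^k(\mathcal{Y})=\mathcal{Y}+H\mathcal{Y}+\dots+H^{k-1}\mathcal{Y}.\tag{1.3}$$

The new iterate is spanned by orthonormal Ritz vectors for the $s$ largest Ritz values. We denote the Ritz values of $H$ in $\mathcal{Y}^{(\ell)}$ by $\theta_1^{(\ell)}\ge\dots\ge\theta_s^{(\ell)}$, and we assume that a number $\sigma$ is given with

$$\mu_{s+1}\le\sigma<\theta_s^{(0)}.\tag{1.4}$$

An $s$-dimensional subspace $\mathcal{Y}$ is called *admissible* if its Ritz values $\theta_1\ge\dots\ge\theta_s$ exceed $\sigma$. For such subspaces we define

$$E(\mathcal{Y})=\sum_{j=1}^s\Big(\frac1{\theta_j-\sigma}-\frac1{\mu_j-\sigma}\Big)=\sum_{j=1}^s\frac1{\mu_j-\sigma}\,\frac{\mu_j-\theta_j}{\theta_j-\sigma},\tag{1.5}$$

and we write $E_\ell=E(\mathcal{Y}^{(\ell)})$ and $q_\ell=E_{\ell+1}/E_\ell$. For $s=1$ and $\sigma=\mu_2$ these are the factors (1.2).

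### 1.2. Relation to earlier analyses.

The estimates in [9, 11, 18], the block estimates in [17], and the unimprovable estimates by Bondarenko and Zhuk [2] bound the error from above. Zhuk [19, 20] studied the vector iteration in the limit $\ell\to\infty$, including its asymptotic rate and the convergence of its parameters along the even and the odd steps. We are not aware of an earlier inequality between consecutive factors of (1.1) or (1.3), or of a description of the attainable sequences.

For linear systems the slowdown is classical. It goes back to Akaike [1] and Forsythe [6] for steepest descent and restarted conjugate gradients; see also [5, 12]. Vecharynski and Langou [14] proved it for restarted GMRES with normal matrices. The idea of comparing the two neighbors of an iterate, which we use in Lemma 2.1, comes from this literature. There the error is a fixed quadratic form, so that the Cauchy–Schwarz inequality finishes the proof. For Ritz values the error is not quadratic. We show that an inequality of Hua [8] can take over this role for the measure (1.5).

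Prescribed convergence curves are known for full GMRES [7] and restarted GMRES [15], where nonnormal matrices are available. Our construction has to work with symmetric matrices. It uses dual weights [4] and remote eigenvalues. Both devices also occur in the resolution of Forsythe's conjecture by Colbrook, Stepaniants, and Townsend [3], where remote eigenvalues raise the restart length of an example.

### 1.3. Overview of the paper.

Section 2 relates three consecutive iterates and provides two further lemmas. Section 3 proves the monotonicity, derives two-sided estimates, and constructs runs with prescribed factors. It ends with the formulation for $(A,M)$. Section 4 contains a small example.

## 2. Auxiliary arguments on consecutive iterates.

The first lemma shows that the Ritz values of an iterate are encoded in its predecessor and its successor. It does not require (1.4).

**LEMMA 2.1.** *Let $\ell\ge1$, let $Y_-$ and $Y_+$ be basis matrices of $\mathcal{Y}^{(\ell-1)}$ and $\mathcal{Y}^{(\ell+1)}$, and let $\Theta=\operatorname{diag}(\theta_1^{(\ell)},\dots,\theta_s^{(\ell)})$. Then there are $B,C\in\mathbb{R}^{s\times s}$ with*

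$$Y_+^TY_-=CB,\qquad Y_+^THY_-=C\,\Theta B.\tag{2.1}$$

*Proof.* Let the columns of $Y$ be the orthonormal Ritz vectors that span $\mathcal{Y}^{(\ell)}$, and set $B=Y^TY_-$. The residual $HY-Y\Theta$ is orthogonal to $\mathcal{K}^k(\mathcal{Y}^{(\ell-1)})$. Hence $Y^TH^{j+1}Y_-=\Theta\,Y^TH^jY_-$ for $0\le j<k$, so that

$$Y^TH^jY_-=\Theta^jB,\qquad j=0,\dots,k.$$

Since $\mathcal{Y}^{(\ell+1)}\subseteq\mathcal{K}^k(\mathcal{Y}^{(\ell)})$, we can write $Y_+=\sum_{j=0}^{k-1}H^jYC_j$. The symmetry of $H$ then gives (2.1) with $C=\sum_{j=0}^{k-1}C_j^T\Theta^j$. □

For $s=1$ the lemma reads $y_+^T(H-\theta^{(\ell)}I)y_-=0$, and this explains the special role of the measure (1.2). Suppose that $\mu_2<\theta^{(\ell-1)}<\theta^{(\ell+1)}$. Let $\alpha_1>\alpha_2$ be the Ritz values in $\operatorname{span}\{y_-,y_+\}$, with orthonormal Ritz vectors $u_1,u_2$, and put $\delta(\theta)=(\alpha_1-\theta)/(\theta-\alpha_2)$. After scaling, $y_\pm=u_1+t_\pm u_2$ with $t_\pm^2=\delta(\theta^{(\ell\pm1)})$. The lemma gives $t_-t_+=\delta(\theta^{(\ell)})$, and therefore

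$$\delta(\theta^{(\ell)})^2=\delta(\theta^{(\ell-1)})\,\delta(\theta^{(\ell+1)}).$$

Measured against $\alpha_1$ and $\alpha_2$, three consecutive Ritz values thus form an exact geometric progression.

The next lemma collects standard facts. Under (1.4) it holds that $\mu_s>\mu_{s+1}$, and we denote by $\mathcal{W}$ the invariant subspace for $\mu_1,\dots,\mu_s$.

**LEMMA 2.2.** *Assume* (1.4)*. Then all iterates are admissible, and $\mathcal{Y}^{(\ell)}\to\mathcal{W}$. Moreover, $0\le E_{\ell+1}\le E_\ell$, where the second inequality is strict if $E_\ell>0$.*

*Proof.* By the Courant–Fischer principles, $\theta_j^{(\ell+1)}$ is at most $\mu_j$ and at least the $j$th Ritz value in any $s$-dimensional subspace of $\mathcal{K}^k(\mathcal{Y}^{(\ell)})$. In particular, $\theta_j^{(\ell)}\le\theta_j^{(\ell+1)}\le\mu_j$.

Let $\tau(\mathcal{Y})$ be the sum of the Ritz values in $\mathcal{Y}$. For an orthonormal basis matrix $Y$ one has

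$$\frac{d}{dt}\,\tau\big((I+tH)\mathcal{Y}\big)\Big|_{t=0}=2\,\|HY-YY^THY\|_F^2 .$$

The only admissible invariant subspace is $\mathcal{W}$. Every other admissible $\mathcal{Y}$ therefore satisfies $\tau((I+tH)\mathcal{Y})>\tau(\mathcal{Y})$ for small $t>0$. Since $(I+tH)\mathcal{Y}\subseteq\mathcal{K}^k(\mathcal{Y})$, at least one Ritz value increases strictly if $E_\ell>0$.

An accumulation point $\mathcal{Y}_*$ of the iterates is admissible, and $\tau(\mathcal{Y}_*)=\sup_\ell\tau(\mathcal{Y}^{(\ell)})$. If $\mathcal{Y}_*\ne\mathcal{W}$, then continuity gives $\tau(\mathcal{Y}^{(\ell+1)})\ge\tau((I+tH)\mathcal{Y}^{(\ell)})>\tau(\mathcal{Y}_*)$ for suitable $t$ and $\ell$. This is a contradiction. □

Finally, we need a form of Hua's inequality [8] together with its equality case.

**LEMMA 2.3.** *Let $P,Q$ be real matrices of equal size with $\|P\|_2<1$ and $\|Q\|_2<1$. Then all vectors $u,v$ satisfy*

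$$2\,u^T(I-Q^TP)^{-1}v\le u^T(I-P^TP)^{-1}u+v^T(I-Q^TQ)^{-1}v.\tag{2.2}$$

*In the case of equality, $w=(I-Q^TP)^{-1}v$ fulfills $u=(I-P^TP)w$, $v=(I-Q^TQ)w$, and $Pw=Qw$.*

*Proof.* Put $\Gamma_P=I-P^TP$ and $\Gamma_Q=I-Q^TQ$. Since $v^Tw=\|w\|_2^2-(Pw)^TQw$, the right-hand side of (2.2) minus the left-hand side equals

$$(u-\Gamma_Pw)^T\Gamma_P^{-1}(u-\Gamma_Pw)+(v-\Gamma_Qw)^T\Gamma_Q^{-1}(v-\Gamma_Qw)+\|Pw-Qw\|_2^2 .$$

Both assertions follow because $\Gamma_P$ and $\Gamma_Q$ are positive definite. □

## 3. The possible convergence factors.

### 3.1. Strict monotonicity.

We extend $E$ to a function of two subspaces which obeys a Cauchy–Schwarz inequality. Lemma 2.1 identifies its value at the two neighbors of an iterate.

**THEOREM 3.1.** *Let $H$ be symmetric, and consider the iteration* (1.3) *under the assumption* (1.4)*. If $\ell\ge1$ and $E_\ell>0$, then*

$$E_\ell^2<E_{\ell-1}E_{\ell+1}.\tag{3.1}$$

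*Consequently, either $E_1=0$, or all $E_\ell$ are positive and $0<q_0<q_1<\dots<1$.*

*Proof.* We (i) introduce coordinates for admissible subspaces, (ii) define the extension of $E$, (iii) estimate it by Lemma 2.3, and (iv) exclude equality.

(i) In an orthonormal eigenbasis, $H-\sigma I=\operatorname{diag}(D^2,-G^2)$ with diagonal matrices $D$ and $G$, where $D\in\mathbb{R}^{s\times s}$ is invertible. The matrix $H-\sigma I$ is positive definite on an admissible subspace. Hence such a subspace contains no nonzero vector whose first $s$ coordinates vanish, and it has a unique basis matrix of the form

$$Y=\begin{pmatrix}D^{-1}\\ S\end{pmatrix}.$$

With $Z=GS$, the matrix $Y^T(H-\sigma I)Y=I-Z^TZ$ is positive definite. Thus $\|Z\|_2<1$.

(ii) For two admissible subspaces $\mathcal{Y}_a$ and $\mathcal{Y}_b$, the matrix $Y_b^T(H-\sigma I)Y_a=I-Z_b^TZ_a$ is therefore invertible. We define

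$$\Psi_{ab}=\operatorname{tr}\Big[\big(Y_b^T(H-\sigma I)Y_a\big)^{-1}Y_b^TY_a\Big]-\operatorname{tr}D^{-2},$$

so that $\Psi_{aa}=E(\mathcal{Y}_a)$. Inserting $Y_b^TY_a=D^{-2}+S_b^TS_a$ and $(I-Z_b^TZ_a)^{-1}-I=Z_b^T(I-Z_aZ_b^T)^{-1}Z_a$ gives

$$\Psi_{ab}=\operatorname{tr}\big[(Z_bD^{-1})^T(I-Z_aZ_b^T)^{-1}Z_aD^{-1}\big]+\operatorname{tr}\big[S_a(I-Z_b^TZ_a)^{-1}S_b^T\big].\tag{3.2}$$

Now let $\mathcal{Y}_a=\mathcal{Y}^{(\ell-1)}$ and $\mathcal{Y}_b=\mathcal{Y}^{(\ell+1)}$. By Lemma 2.1, the invertible matrix $Y_b^T(H-\sigma I)Y_a$ equals $C(\Theta-\sigma I)B$. Hence $B$ and $C$ are invertible, and

$$\big(Y_b^T(H-\sigma I)Y_a\big)^{-1}Y_b^TY_a=B^{-1}(\Theta-\sigma I)^{-1}B.$$

Taking traces, we obtain

$$\Psi_{aa}=E_{\ell-1},\qquad\Psi_{ab}=E_\ell,\qquad\Psi_{bb}=E_{\ell+1}.$$

(iii) Let $\gamma=E_{\ell-1}/E_\ell$. Lemma 2.2 shows that $\gamma>1$. We apply Lemma 2.3 to each diagonal entry in the two traces of (3.2):

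- In the first trace, $(P,Q)=(Z_b^T,Z_a^T)$, and $u,v$ are corresponding columns of $\gamma Z_bD^{-1}$ and $Z_aD^{-1}$.
- In the second trace, $(P,Q)=(Z_a,Z_b)$, and $u,v$ are corresponding columns of $S_a^T$ and $\gamma S_b^T$.

The sum of all these inequalities is

$$2\gamma\,\Psi_{ab}\le\Psi_{aa}+\gamma^2\,\Psi_{bb}.\tag{3.3}$$

By the choice of $\gamma$, this is equivalent to $E_\ell^2\le E_{\ell-1}E_{\ell+1}$.

(iv) Suppose that equality holds in (3.3). Then it holds in each application of Lemma 2.3. For the second trace we get a matrix $W$ with

$$S_a^T=(I-Z_a^TZ_a)W,\qquad\gamma S_b^T=(I-Z_b^TZ_b)W,\qquad Z_aW=Z_bW=:V.$$

It follows that $S_aW=W^TW-V^TV=\gamma S_bW$. Left multiplication by $G$ yields $V=\gamma V$, so that $V=0$. Then $W=S_a^T$ and $Z_aZ_a^T=Z_aWG=0$, i.e., $Z_a=0$. Consequently,

$$(H-\sigma I)Y_a=\begin{pmatrix}D\\-GZ_a\end{pmatrix}=\begin{pmatrix}D\\0\end{pmatrix}.$$

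This means that $\mathcal{W}\subseteq\mathcal{K}^k(\mathcal{Y}^{(\ell-1)})$ and hence $E_\ell=0$, contrary to the assumption. This proves (3.1). The last assertion follows by induction together with Lemma 2.2. □

The theorem covers the thick-restart Lanczos method [16] with $s$ retained Ritz vectors and $k-1$ new Lanczos steps per cycle. Indeed, from the first restart on, the residuals of the retained vectors are multiples of a single vector $v$. Unless they all vanish, the next trial subspace is

$$\mathcal{Y}+\operatorname{span}\{v,Hv,\dots,H^{k-2}v\}=\mathcal{K}^k(\mathcal{Y}).$$

The same applies to the mathematically equivalent implicitly restarted Lanczos method with exact shifts [10, 13]. In both cases $s$ and $k$ have to be fixed, and the theorem applies from the first cycle in which (1.4) holds.

One may also replace $H$ by its restriction to an invariant subspace that contains $\mathcal{Y}^{(0)}$. For $s=1$ the smallest such restriction has simple eigenvalues. Thus a multiple largest eigenvalue is covered as well, with $\sigma$ equal to the second largest distinct eigenvalue.

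### 3.2. Two-sided estimates and sharpness.

By Theorem 3.1, each observed factor is a lower bound for all later ones. In the other direction, an asymptotic upper bound is automatically valid for every single step.

**COROLLARY 3.2.** *In the setting of Theorem 3.1, let $E_1>0$ and*

$$\kappa=\min\Big\{\max_{j>s}f(\mu_j)^2\ ;\ f\text{ a real polynomial},\ \deg f<k,\ f(\mu_s)=1\Big\}.$$

*(a) The factors $q_\ell$ increase to a limit $q_\infty\le\kappa<1$. In particular,*

$$q_0^\ell\,E_0\le E_\ell<\kappa^\ell E_0,\qquad\ell\ge1.$$

*(b) With $\phi_\ell=\sum_{j=1}^s(\theta_j^{(\ell)}-\sigma)^{-1}$ and $\ell\ge1$, the number*

$$\underline{E}_{\ell+1}=\frac{(\phi_\ell-\phi_{\ell+1})^2}{\phi_{\ell-1}-2\phi_\ell+\phi_{\ell+1}}$$

*satisfies $0<\underline{E}_{\ell+1}<E_{\ell+1}$. Furthermore, $\underline{E}_{\ell+1}/E_{\ell+1}\to1$ as $\ell\to\infty$.*

*Proof.* (a) There are at least $k$ distinct numbers among $\mu_{s+1},\dots,\mu_n$. Otherwise a polynomial in $H$ of degree less than $k$ would map $\mathcal{Y}^{(0)}$ onto $\mathcal{W}$, and $E_1$ would vanish. By the alternation theorem, the optimal $f$ takes the values $\pm\sqrt\kappa\neq0$ alternately at $k$ of these numbers. Hence it has $k-1$ roots in $(\mu_n,\mu_{s+1})$, and $|f|$ increases strictly to the right of its largest root. This shows that $\kappa<1$ and that $|f(\mu_j)|\ge1$ for $j\le s$.

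If $\mathcal{Y}$ has the coordinate matrix $S$ from the preceding proof, then $f(H)\mathcal{Y}$ has the coordinates $S_{ij}f(\mu_{s+i})/f(\mu_j)$. Their moduli are at most $\sqrt\kappa\,|S_{ij}|$. By (3.2),

$$E(\mathcal{Y})=\big(1+O(\|S\|_2^2)\big)\big(\|GSD^{-1}\|_F^2+\|S\|_F^2\big)\qquad\text{as }S\to0 .$$

The coordinates of $\mathcal{Y}^{(\ell)}$ tend to zero by Lemma 2.2. For large $\ell$ the subspace $f(H)\mathcal{Y}^{(\ell)}\subseteq\mathcal{K}^k(\mathcal{Y}^{(\ell)})$ is therefore admissible, and

$$E_{\ell+1}\le E\big(f(H)\mathcal{Y}^{(\ell)}\big)\le(\kappa+o(1))\,E_\ell .$$

Thus $q_\infty\le\kappa$, and Theorem 3.1 gives $q_0\le q_\ell<\kappa$ for all $\ell$.

(b) The sequences $\phi_\ell$ and $E_\ell$ differ by a constant. The denominator is positive since $E_{\ell-1}+E_{\ell+1}\ge2\sqrt{E_{\ell-1}E_{\ell+1}}>2E_\ell$. A direct calculation gives

$$1-\frac{\underline{E}_{\ell+1}}{E_{\ell+1}}=\frac{1-q_{\ell-1}/q_\ell}{1-2q_{\ell-1}+q_{\ell-1}q_\ell}.$$

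This quotient is positive, and it tends to zero because $0<q_\infty<1$. □

For $s=1$ the constant $\kappa$ is the minimax form of the factor in [18, Lemma 3.2]. The corollary shows why no individual step attains this factor: the next step would exceed it. Part (b) says that Aitken's extrapolation of $\phi_\ell$ never overshoots the limit. Its evaluation requires only the Ritz values and a number $\sigma$ with (1.4).

Next we show that (3.1) cannot be improved anywhere in the final interval. For $s=1$ we write $\Delta_\ell=(\mu_1-\theta^{(\ell)})/(\theta^{(\ell)}-\mu_2)$, which equals $(\mu_1-\mu_2)E_\ell$ for $\sigma=\mu_2$.

**LEMMA 3.3.** *Let $s=1$, $k\ge2$, and $a>b>0$. There are symmetric and positive definite matrices of order $k+1$ and initial vectors for which $(\Delta_0,\Delta_1,\Delta_2)$ is arbitrarily close to $(a,b,b^2/a)$.*

*Proof.* A shift of $H$ changes neither the iterates nor the $\Delta_\ell$, so we may disregard definiteness. Let $H$ be diagonal with $\mu_1=1$, $\mu_2=0$, and $\mu_j=-jX$ for $3\le j\le k+1$, where $X\to\infty$. Put $\omega(t)=\prod_j(t-\mu_j)$.

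It holds that $\sum_jf(\mu_j)/\omega'(\mu_j)=0$ for $\deg f<k$. If $y$ has no zero component, then its Krylov subspace is therefore the hyperplane orthogonal to the vector $v$ with $v_j=1/(y_j\omega'(\mu_j))$. The next Ritz value is the unique root $\theta'\in(0,1)$ of

$$\sum_j\frac{v_j^2}{\mu_j-\theta'}=0,\tag{3.4}$$

and its Ritz vector is $(H-\theta'I)^{-1}v$. Two applications of this formula give

$$y^{(2)}=(H-\theta^{(2)}I)^{-1}(H-\theta^{(1)}I)\,y^{(0)}.\tag{3.5}$$

We choose $y^{(0)}=(1,\sqrt a,\epsilon,\dots,\epsilon)^T$ with $\epsilon^2=cX^{-3}$ and $c>0$. Then $\Delta_0\to a$. The values $|\omega'(0)|\sim|\omega'(1)|$ grow like $X^{k-1}$, and the other $|\omega'(\mu_j)|$ grow like $X^k$. After multiplication by $\omega'(0)^2$, equation (3.4) thus converges locally uniformly in $(0,1)$ to

$$\frac1{1-\theta'}-\frac1{a\theta'}=\frac{C_k}{c}$$

with a constant $C_k>0$. The left-hand side is strictly increasing, and it is positive at $\theta'=1/(1+b)$. Hence $c$ can be fixed such that $\Delta_1\to b$.

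By (3.5), $y^{(2)}$ is collinear with $(1,\sqrt a\,\Delta_2/\Delta_1,O(\epsilon),\dots,O(\epsilon))^T$. Therefore $\Delta_2=a(\Delta_2/\Delta_1)^2+o(1)$. Since $\Delta_1^2/\Delta_0<\Delta_2<\Delta_1$ by Theorem 3.1, it follows that $\Delta_2\to b^2/a$. □

We have $(\mu_1-\mu_2)/(\mu_1-\theta^{(\ell)})=1+1/\Delta_\ell$ and $(1+1/b)^2<(1+1/a)(1+a/b^2)$. In these examples the plain errors $\mu_1-\theta^{(\ell)}$ therefore satisfy the *reverse* of (3.1) at $\ell=1$. So for every $k$, Theorem 3.1 would be false for the plain error.

### 3.3. Prescribed convergence factors.

Close to the wanted eigenvector, the vector iteration behaves like restarted conjugate gradients. We first prescribe the factors for this limit iteration, in a way that is stable under perturbations. The run is built backward, one step at a time.

A *weight* is a measure $\nu=\sum_{i=1}^m\nu_i\delta_{t_i}$ with distinct nodes $t_i>0$ and masses $\nu_i\ge0$. Its total mass is $|\nu|$, and its *grade* is the number of nonzero masses. It is *positive* if its grade is $m$.

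Let the grade exceed $d\ge1$. Then there is exactly one polynomial $p=p_{d,\nu}$ with

$$\deg p\le d,\qquad p(0)=1,\qquad\int t^jp\,d\nu=0\quad(j=1,\dots,d),\tag{3.6}$$

and we set $F_d\nu=p^2\nu$. The linear system (3.6) is nonsingular, so $F_d\nu$ depends smoothly on the nodes and masses. Moreover,

$$\deg p=d,\qquad\int t^{d+1}p\,d\nu\ne0,\qquad\text{and the grade of }F_d\nu\text{ exceeds }d.\tag{3.7}$$

Indeed, if one of these statements failed, then (3.6) would imply $\int tp^2\,d\nu=0$, which is impossible. For the third statement, one replaces one factor $p$ by its interpolant of degree less than $d$ on the support of $F_d\nu$.

We allow the first step to have a larger degree than the others. For $e\ge d$ and a weight $\nu^{(0)}=\nu$ of grade greater than $e$, let $\nu^{(1)}=F_e\nu$ and $\nu^{(\ell+1)}=F_d\nu^{(\ell)}$ for $\ell\ge1$. Define

$$R^N_{e,d}(\nu)=\big(|\nu^{(\ell+1)}|/|\nu^{(\ell)}|\big)_{\ell=0}^{N-1}.$$

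This vector is unchanged if all masses are scaled by a common factor. We say that a positive weight $\nu$ *realizes $q\in\mathbb{R}^N$ with degrees $(e,d)$* if $R^N_{e,d}(\nu)=q$ and if the Jacobian of $R^N_{e,d}$ with respect to the nodes and masses has rank $N$ at $\nu$.

Backward steps use the dual of a positive weight. With $L_i=\prod_{j\ne i}t_j/(t_j-t_i)$, let

$$\nu^*=\sum_{i=1}^m\frac{L_i^2}{\nu_i}\,\delta_{t_i},\qquad r(\nu)=\frac1{|\nu|\,|\nu^*|}.$$

Clearly $\nu^{**}=\nu$. With $\omega(t)=\prod_i(t-t_i)$ it holds that

$$p_{m-1,\nu^*}(t)=\frac{\omega(t)}{|\nu|\,\omega(0)}\sum_{i=1}^m\frac{\nu_it_i}{t_i-t},\qquad F_{m-1}\nu^*=\frac{\nu}{|\nu|^2}.\tag{3.8}$$

To verify this, note that the displayed polynomial equals $1$ at $0$ and $\nu_i/(|\nu|L_i)$ at $t_i$. The conditions (3.6) then reduce to $\sum_iL_it_i^j=0$ for $1\le j<m$, which is Lagrange interpolation of $t^j$ evaluated at $0$.

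The following lemma raises the degrees without changing the factors. It adds a remote node which absorbs one root of the polynomial, either in all steps or in all steps except the first.

**LEMMA 3.4.** *Let a positive weight $\nu$ with $m$ nodes realize $q$ with degrees $(e,d)$. For small $h>0$ there are positive weights $\nu_h$ with $m$ nodes, converging to $\nu$ as $h\to0$, with the following properties.*

*(a) If $e=d$, then $\eta_h=\nu_h+h\,\delta_{1/h}$ realizes $q$ with degrees $(d+1,d+1)$.*

*(b) If $e>d$, then $\eta_h=\nu_h+h^{2e+1}\delta_{1/h}$ realizes $q$ with degrees $(e,d+1)$.*

*In both cases $r(\eta_h)\to r(\nu)$.*

*Proof.* We first examine two kinds of single steps for a weight $\xi+uh^\alpha\delta_{1/h}$ with $u>0$ and an integer $\alpha$.

(i) Let $\xi$ have grade greater than $d$, let $0<\alpha<2d+2$, and apply $F_{d+1}$. For the associated polynomial $p$ we introduce the additional unknown $b=uh^{\alpha-d-1}p(1/h)$. Then (3.6) becomes

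$$\int t^jp\,d\xi+b\,h^{d+1-j}=0\quad(j=1,\dots,d+1),\qquad u\,h^{d+1}p(1/h)=b\,h^{2d+2-\alpha}.$$

This is a square linear system for $b$ and the $d+1$ free coefficients of $p$. Its entries are polynomials in $h$. At $h=0$ the last equation says that $\deg p\le d$. Hence the system has the unique solution $p=p_{d,\xi}$ and $b=-\int t^{d+1}p\,d\xi$, where $b\ne0$ by (3.7). The solution is therefore smooth in $(\xi,u,h)$ near $h=0$. The new weight is

$$p^2\xi+(b^2/u)\,h^{2d+2-\alpha}\,\delta_{1/h}.$$

It has the same form as before, and its first part equals $F_d\xi$ at $h=0$.

(ii) Let $\xi$ have grade greater than $e$, let $\alpha=2e+1$, and apply $F_e$. With $\widehat p(h)=h^ep(1/h)$, the equations are

$$\int t^jp\,d\xi+u\,h^{e+1-j}\,\widehat p(h)=0\qquad(j=1,\dots,e).$$

Their solution is again smooth near $h=0$, where $p=p_{e,\xi}$. The new weight is $p^2\xi+u\,\widehat p(h)^2\,h\,\delta_{1/h}$, and $\widehat p(0)\ne0$ by (3.7).

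(iii) In case (a) we use (i) in every step, so that the exponent $\alpha$ alternates between $1$ and $2d+1$. In case (b) we use (ii) once and then (i). In either case the $N$ factors of the enlarged weight extend to a smooth function of $(\nu,h)$ near $h=0$. All remote masses vanish at $h=0$, so there this function equals $R^N_{e,d}(\nu)$. By the rank condition and the implicit function theorem, it takes the value $q$ at suitable points $(\nu_h,h)$ with $\nu_h\to\nu$. The rank remains $N$ for small $h$.

(iv) The new node multiplies each $L_i$ by $(1-ht_i)^{-1}$. Its own dual mass is $O(h^{2m-1})$ in case (a) and $O(h^{2m-2e-1})$ in case (b). Since $m>e$, we obtain $r(\eta_h)\to r(\nu)$. □

In the next lemma the lower bound for $r(\nu)$ is what makes a further backward step possible.

**LEMMA 3.5.** *Let $0<\underline q<q_0<\dots<q_{N-1}<1$ and $d_N=1+N(N-1)/2$. There is a positive weight $\nu$ with $d_N+N$ nodes that realizes $(q_0,\dots,q_{N-1})$ with degrees $(d_N,d_N)$ and satisfies $r(\nu)>\underline q$.*

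*Proof.* We use induction on $N$. For $N=1$ let $\nu=u\delta_{t_1}+\delta_{t_2}$. By (3.8), applied to $\nu^*$,

$$R^1_{1,1}(\nu)=r(\nu),\qquad 1/r(\nu)=(1+u)(L_1^2/u+L_2^2).$$

The last expression is strictly convex and unbounded for $u>0$. Its minimum is $(t_2+t_1)^2/(t_2-t_1)^2$, which is less than $1/q_0$ if $t_2/t_1$ is large. Then the value $1/q_0$ is attained with a nonzero derivative, and $r(\nu)=q_0>\underline q$.

Now let $\underline q<q_0<\dots<q_N$ be given. Write $d=d_N$ and $m=d+N=d_{N+1}$. By the induction hypothesis, a weight $\nu$ with $m$ nodes and $r(\nu)>q_0$ realizes $(q_1,\dots,q_N)$ with degrees $(d,d)$.

(i) *A remote root.* By Lemma 3.4(a), $\eta=\nu_h+h\delta_{1/h}$ realizes the same factors with degrees $(d+1,d+1)$. Let $p=p_{m,\eta^*}$. The sum in (3.8) has a positive derivative and runs from $-\infty$ to $\infty$ between consecutive nodes. Hence $p$ has exactly one root $z$ between the largest node of $\nu_h$ and $1/h$, and this root is simple. For $\zeta=hz$ its equation reads

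$$\int\frac{t}{\zeta-ht}\,d\nu_h=\frac1{1-\zeta}.$$

Thus $\zeta\to\beta/(1+\beta)\in(0,1)$ as $h\to0$, where $\beta=\int t\,d\nu$.

(ii) *The backward step.* We define

$$\xi=\eta^*+w\,\delta_z,\qquad w=\frac1{|\eta|}\Big(\frac1{q_0}-\frac1{r(\eta)}\Big).$$

The mass $w$ has a positive limit because $r(\eta)\to r(\nu)>q_0$. Since $p(z)=0$, the additional node does not affect (3.6). Hence $F_m\xi=\eta/|\eta|^2$ by (3.8), and

$$R^{N+1}_{m,d+1}(\xi)=\Big(\frac1{|\eta|\,(|\eta^*|+w)},\ R^N_{d+1,d+1}(\eta)\Big)=(q_0,q_1,\dots,q_N).$$

The first equality remains valid if $w$ and the nodes and masses of $\eta$ are varied independently, with $z$ following smoothly as a simple root. The middle expression has rank $N+1$ in these variables, since $w$ changes its first component only. By the chain rule, $\xi$ realizes $(q_0,\dots,q_N)$ with degrees $(m,d+1)$.

(iii) *The value $r(\xi)$.* At a node $t_i$ of $\eta$, the dual weight $\xi^*$ has the mass $\eta_i\,z^2/(z-t_i)^2$. At the nodes of $\nu_h$ these masses tend to those of $\nu$. At $1/h$ the mass is $h\zeta^2/(1-\zeta)^2$, which tends to zero. At $z$ the mass of $\xi^*$ is $O(h^{2m})$. Therefore $|\xi^*|\to|\nu|$ and

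$$r(\xi)=q_0\,|\eta|/|\xi^*|\to q_0 .$$

We fix $h$ so small that $r(\xi)>\underline q$.

(iv) *Equal degrees.* We apply Lemma 3.4(b) exactly $m-d-1=N-1$ times, preserving $r>\underline q$ each time. The result realizes $(q_0,\dots,q_N)$ with degrees $(m,m)$. It has $(m+2)+(N-1)=d_{N+1}+N+1$ nodes. □

The rank condition allows us to pass to the eigensolver and to retain the exact factors.

**THEOREM 3.6.** *Let $0<q_0<\dots<q_{N-1}<1$, $s\ge1$, and $k\ge2+N(N-1)/2$. Then there are a positive definite diagonal matrix $H$ of order $k+N+s-1$ and a subspace $\mathcal{Y}^{(0)}$ with $\theta_s^{(0)}>\mu_{s+1}$ such that* (1.3) *satisfies, for $\sigma=\mu_{s+1}$,*

$$E_{\ell+1}/E_\ell=q_\ell,\qquad\ell=0,\dots,N-1 .$$

*Proof.* Let first $s=1$, and put $d=k-1\ge d_N$. By Lemma 3.5 and $d-d_N$ applications of Lemma 3.4(a), a weight with $m=d+N$ nodes $t_1<\dots<t_m$ realizes the given factors with degrees $(d,d)$. We let its nodes and masses vary in a small neighborhood. With a fixed, sufficiently large $\mu_1$ we set

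$$T=\operatorname{diag}(0,t_1,\dots,t_m),\qquad H=\mu_1I-T.$$

For $\varepsilon>0$ we assign to a vector $y=(1,y_1,\dots,y_m)^T$ the weight $\nu$ with the masses $\nu_i=t_iy_i^2/\varepsilon$. Every weight on these nodes arises in this way. If $p(0)=1$, then $p(T)y$ has the weight $p^2\nu$.

Let $\deg p\le d$ and $p(0)=1$. The vector $p(T)y$ is a Ritz vector in the Krylov subspace of $y$, with the Ritz value $\mu_1-\varepsilon\tau$, if and only if

$$\int(1-\varepsilon\tau/t)\,g\,p\,d\nu=\tau\,g(0)\qquad\text{for }g=1,t,\dots,t^d .$$

At $\varepsilon=0$, and for a weight of grade greater than $d$, this is a nonsingular linear system for $(p,\tau)$ with the solution $p=p_{d,\nu}$. By the implicit function theorem the solution continues smoothly in $(\nu,\varepsilon)$. For small $\varepsilon>0$ its Ritz value exceeds $\mu_2=\mu_1-t_1$ and is therefore the largest one. Thus one step of (1.3) acts on the weights by a smooth map which reduces to $F_d$ at $\varepsilon=0$. By (3.7) this argument can be repeated for $N$ steps.

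The Rayleigh quotient $\theta$ of $y$ satisfies

$$\frac1\varepsilon\,\frac{\mu_1-\theta}{\theta-\mu_2}=\frac{|\nu|}{t_1+\varepsilon\int(t_1/t-1)\,d\nu}.$$

Hence the first $N$ convergence factors form a smooth function of the initial weight and of $\varepsilon$, and this function equals $R^N_{d,d}$ at $\varepsilon=0$. By the rank condition, for every small $\varepsilon>0$ the nodes and masses can be adjusted so that the factors are exactly $q_0,\dots,q_{N-1}$. The order of $H$ is $m+1=k+N$.

For $s>1$ we append $s-1$ larger diagonal entries to $H$ and include the corresponding coordinate vectors in $\mathcal{Y}^{(0)}$. These vectors remain in all iterates and do not contribute to (1.5). □

The construction also has a consequence for linear systems. If $\nu$ is the spectral distribution of the squared energy norm of an error vector, then $F_d$ describes $d$ conjugate gradient steps. Lemmas 3.4 and 3.5 thus provide a converse to the classical slowdown. For every restart length $d\ge d_N$, any $N$ strictly increasing numbers in $(0,1)$ are the first $N$ reduction factors of the squared energy norm for some symmetric and positive definite system.

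### 3.4. Results for the generalized eigenvalue problem.

We return to the pair $(A,M)$.

**THEOREM 3.7.** *Let $A,M$ be symmetric and positive definite, and let $k\ge2$ and $s<n$ be fixed. Starting with an $s$-dimensional subspace $\mathcal{X}^{(0)}$, let $\mathcal{X}^{(\ell+1)}$ be spanned by Ritz vectors for the $s$ smallest Ritz values of $(A,M)$ in $\sum_{j=0}^{k-1}(A^{-1}M)^j\mathcal{X}^{(\ell)}$. Denote the Ritz values in $\mathcal{X}^{(\ell)}$ by $\vartheta_1^{(\ell)}\le\dots\le\vartheta_s^{(\ell)}$. Assume that $\vartheta_s^{(0)}<\lambda_*\le\lambda_{s+1}$, and define*

$$\mathcal{E}_\ell=\sum_{j=1}^s\frac1{\lambda_*-\lambda_j}\,\frac{\vartheta_j^{(\ell)}-\lambda_j}{\lambda_*-\vartheta_j^{(\ell)}} .$$

*(i) Either $\mathcal{E}_1=0$, or all $\mathcal{E}_\ell$ are positive and the factors $\mathcal{E}_{\ell+1}/\mathcal{E}_\ell$ increase strictly. In the latter case their limit is at most the constant $\kappa<1$ of Corollary 3.2, formed with $\mu_j=\lambda_j^{-1}$.*

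*(ii) Let $k\ge2+N(N-1)/2$. Positive numbers $q_0,\dots,q_{N-1}$ are the first $N$ factors of such a run with $\lambda_*=\lambda_{s+1}$, for some $n$, $(A,M)$, and $\mathcal{X}^{(0)}$, if and only if $q_0<\dots<q_{N-1}<1$.*

*Proof.* The substitutions from Section 1.1 transform the iteration into (1.3) with $\mu_j=1/\lambda_j$ and $\theta_j^{(\ell)}=1/\vartheta_j^{(\ell)}$. For $\sigma=1/\lambda_*$ we have

$$\frac1{1/\vartheta-\sigma}=\frac{\lambda_*^2}{\lambda_*-\vartheta}-\lambda_*,$$

so that $E_\ell=\lambda_*^2\,\mathcal{E}_\ell$. Now (i) and the necessity in (ii) follow from Theorem 3.1 and Corollary 3.2. The sufficiency follows from Theorem 3.6 with $A=H^{-1}$ and $M=I$. □

The case $s=1$ and $\lambda_*=\lambda_2$, with the matrix order from Theorem 3.6, proves Theorem 1.1.

## 4. A numerical example.

The following example can be checked by hand, since by (3.4) each step requires only a quadratic equation. Let $H=\operatorname{diag}(3,2,1)$, $y^{(0)}=(2,2,1)^T$, $s=1$, $k=2$, and $\sigma=2$. Then $\theta^{(0)}=7/3$, $\theta^{(1)}=(13+\sqrt{17})/6$, and $\kappa=1/9$.

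TABLE 4.1. *The first three steps (rounded values).*

| $\ell$ | $\theta^{(\ell)}$ | $E_\ell$ | $\underline{E}_\ell$ | $E_\ell/E_{\ell-1}$ | $(3-\theta^{(\ell)})/(3-\theta^{(\ell-1)})$ |
|---|---|---|---|---|---|
| 0 | 2.3333 | 2.00 | – | – | – |
| 1 | 2.8539 | 0.171 | – | 0.086 | 0.219 |
| 2 | 2.9818 | 0.0185 | 0.0139 | 0.108 | 0.124 |
| 3 | 2.9980 | 0.00204 | 0.00199 | 0.110 | 0.112 |

The plain error in the last column of Table 4.1 suggests that the iteration accelerates. In the measure (1.5) the factors increase and stay below $\kappa$, as stated in Theorem 3.1 and Corollary 3.2. After three steps the lower bound $\underline{E}_\ell$ is within three percent of $E_\ell$.

## 5. Conclusion.

The quotient $(\rho-\lambda_1)/(\lambda_2-\rho)$, known from worst-case estimates, also governs each individual run of a restarted Krylov subspace iteration with fixed $k$. In the final eigenvalue interval it is strictly log-convex in the step index, unless the next iterate is exact. A weighted sum of such quotients has the same property for block iterations and thick restarts, once the $s$ retained Ritz values are below $\lambda_{s+1}$. If $k\ge2+N(N-1)/2$, then any $N$ strictly increasing factors in $(0,1)$ occur for some matrix pair and initial iterate. We do not claim that this bound on $k$ is optimal, and the attainable sequences for a small fixed $k$ and large $N$ remain to be determined.
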